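\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bl}{\beta_{\mathsf{local}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title{Orthogonal invariance characterizes the equivalence between factorized and projected low-rank optimization under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
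\maketitle

\begin{abstract}
Ha, Liu and Barber proved that a second-order stationary point of a factorized low-rank objective is a fixed point of projected gradient descent, for step sizes up to the inverse local curvature of the loss. They left open what happens when further constraints are present. We show that the same conclusion, with the same step sizes, holds under every orthogonally invariant convex constraint or penalty, smooth or not. We then prove a converse. If a closed convex constraint is strictly feasible, and the rank is at most half of each dimension, then the equivalence holds only if the feasible set is orthogonally invariant. For every other such constraint it fails already for the squared Frobenius loss. As consequences, we obtain global and restricted optimality guarantees for all invariant constraints and penalties, and we rule out the equivalence for nonnegativity, entrywise and incoherence constraints.
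\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{X\in\R^{m\times n}}\big\{F(X)=f(X)+h(X):\rank(X)\le r\big\},
\end{equation}
where $f$ is twice differentiable and $h:\R^{m\times n}\to(-\infty,\infty]$ is closed, proper and convex. The function $h$ may be a penalty, or the indicator of a convex set $C$ in which $X$ is required to lie.

One way to attack \eqref{eq:prob} is to keep the variable $X$ and iterate
\begin{equation}\label{eq:pgd}
X\leftarrow\argmin_{\rank(Y)\le r}\Big\{\frac1{2\eta}\fro{Y-(X-\eta\nabla f(X))}^2+h(Y)\Big\}.
\end{equation}
For an indicator function this is projected gradient descent (PGD), and we keep that name for general $h$. Another way is to write $X=AB^\top$, with $A\in\R^{m\times r}$ and $B\in\R^{n\times r}$, and to minimize
\begin{equation}\label{eq:g}
g(A,B)=F(AB^\top)+\frac\lambda2\fro{A^\top A-B^\top B}^2,\qquad\lambda\ge0.
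\end{equation}
The last term is the usual optional regularizer that balances the factors.

For $h=0$, Ha, Liu and Barber \cite[Theorem 1]{HLB} showed that each second-order stationary point (SOSP) of $g$ gives a fixed point of \eqref{eq:pgd} whenever $\eta$ is at most the inverse local curvature of $f$. The size of this step matters. A fixed point minimizes a quadratic model over the whole feasible set, and for a long step this yields global information about the objective. Their paper ends by proposing an extension to problems with additional constraints on $X$ or on the factors. Which constraints admit such an extension?

\subsection{Comparing the two approaches under constraints}

For strictly feasible convex constraints and $2r\le\min\{m,n\}$, the answer is the following.
\begin{quote}
The SOSPs of the balanced factorized problem are fixed points of PGD, for every loss and at the step sizes of \cite{HLB}, if and only if the feasible set is orthogonally invariant.
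\end{quote}
The ``if'' direction holds at every rank, and also for penalties. Two groups of consequences follow.
\begin{itemize}
\item Section~\ref{sec:conv} gives global and restricted optimality guarantees whose constants do not depend on the invariant function $h$.
\item Section~\ref{sec:appl} sorts the constraints commonly used in matrix recovery according to whether the equivalence holds.
\end{itemize}

\subsection{Notation}

We assume $1\le r\le\min\{m,n\}$ and write $\V$ for the set of $m\times n$ matrices of rank at most $r$. The Frobenius, spectral and nuclear norms are $\fro{\cdot}$, $\norm{\cdot}$ and $\norm{\cdot}_*$. Singular values $\sigma_i(\cdot)$, and singular value decompositions (SVDs), are in nonincreasing order. A pair $(A,B)$ is \emph{balanced} if $A^\top A=B^\top B$. Every $X\in\V$ has a balanced factorization, obtained from its SVD.

We call $h$ \emph{invariant} if $h(RXS^\top)=h(X)$ for all $X\in\V$ and all orthogonal $R,S$. Nothing is required outside $\V$. In this case $h(X)=\phi(\sigma_1(X),\dots,\sigma_r(X))$ on $\V$, where $\phi(x)=h(\sum_{i\le r}x_i\mathbf e_i\mathbf e_i^\top)$ is closed, convex and unchanged by signed permutations.

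\section{Main result}

Step sizes are measured against the local curvature used in \cite{HLB},
\[
\bl(X)=\limsup_{Y\to X,\ Y\in\V}\frac{f(Y)-f(X)-\inner{\nabla f(X)}{Y-X}}{\frac12\fro{Y-X}^2}.
\]
This quantity involves neither $h$ nor the curvature of a constraint set.

\subsection{Preliminaries: fixed points and stationary points}

\subsubsection{The rank-constrained problem}

A matrix $X\in\V$ with $h(X)<\infty$ is a \emph{fixed point} of PGD at step size $\eta>0$ if it is one of the minimizers over $\V$ of
\begin{equation}\label{eq:model}
\Lambda(Y)=\frac1{2\eta}\fro{Y-M}^2+h(Y),\qquad M=X-\eta\nabla f(X).
\end{equation}
Let $h$ be invariant, let $M'=\sum_i\mu_iu_iv_i^\top$ be an SVD of any matrix, and let $Y\in\V$. Von Neumann's trace inequality $\inner{M'}{Y}\le\sum_i\mu_i\sigma_i(Y)$ shows that
\begin{equation}\label{eq:vn}
Y^\circ=\sum_i\sigma_i(Y)u_iv_i^\top\quad\text{satisfies}\quad h(Y^\circ)=h(Y),\quad\fro{Y^\circ-M'}\le\fro{Y-M'}.
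\end{equation}
A PGD step therefore reduces to a truncated SVD and a convex problem in $r$ variables, as is well known (see, e.g., \cite{DLT}).

\subsubsection{The factorized problem}

Since $g$ need not be differentiable, we call $(A,B)$ a \emph{SOSP} if $g(A,B)<\infty$ and
\begin{equation}\label{eq:sosp}
g(A',B')\ge g(A,B)-o\big(\fro{A'-A}^2+\fro{B'-B}^2\big)\quad\text{as }(A',B')\to(A,B).
\end{equation}
Where $g$ is twice differentiable, this says exactly that $\nabla g=0$ and $\nabla^2g\succeq0$. If $X$ is a local minimum of \eqref{eq:prob}, then by continuity each balanced factorization of $X$ is a local minimum of $g$, and hence a SOSP. When $\lambda=0$ this is true of every factorization.

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:bal}
If $\lambda>0$, every SOSP of $g$ is balanced.
\end{lemma}

\begin{lemma}\label{lem:lift}
If $(A,B)$ is balanced, then every $Y\in\V$ has a balanced factorization $(A',B')$ with
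$\fro{A'-A}^2+\fro{B'-B}^2\le4\sqrt r\,\fro{Y-AB^\top}$.
\end{lemma}

\subsection{Characterization of the admissible constraints}

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Let $h$ be invariant, let $(A,B)$ be a SOSP of $g$, and let $X=AB^\top$. If $\lambda=0$ and $\rank(X)<r$, assume also that $(A,B)$ is balanced or that $h$ is twice differentiable near $X$. Then $X$ is a fixed point of PGD at every step size $\eta>0$ with $\eta\,\bl(X)\le1$.
\item[(b)] Conversely, let $2r\le\min\{m,n\}$, and let $h$ be the indicator of a closed convex set $C$ whose interior meets $\V$. Suppose that $h$ is not invariant. Then there is a matrix $M$ such that, for $f(Y)=\frac12\fro{Y-M}^2$, problem \eqref{eq:prob} has a local minimum $X$ that is not a fixed point of PGD at $\eta=1/\bl(X)=1$. Every balanced factorization of this $X$ is a SOSP of $g$, for every $\lambda\ge0$.
\end{enumerate}
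\end{theorem}

Taking $h=0$ in part (a) recovers \cite[Theorem 1(a)]{HLB}. For $\lambda>0$ and invariant $h$ we obtain
{\small\[
\left\{\begin{array}{c}\text{Local minima}\\\text{of \eqref{eq:prob}}\end{array}\right\}
\subseteq
\left\{\begin{array}{c}AB^\top\text{ for SOSPs}\\(A,B)\text{ of }g\end{array}\right\}
\subseteq
\left\{\begin{array}{c}\text{Fixed points of PGD}\\\text{whenever }\eta\,\bl\le1\end{array}\right\}.
\]}%
For the constraints in part (b), even the first set can fail to lie in the third. No smoothness, boundedness or symmetry of $C$ is assumed there.

\begin{remark}
The proviso in (a) cannot be dropped. Take $m=n=2$, $r=1$, $\lambda=0$, $f(X)=\frac12\fro{X-2\mathbf e_2\mathbf e_2^\top}^2$ and $h=\norm{\cdot}_*$. Then $g(a,b)-g(\mathbf e_1,0)\ge(\norm a_2-2|a_2|)\norm b_2$, so $(\mathbf e_1,0)$ is a local minimum. However, PGD with $\eta=1$ moves $0$ to $\mathbf e_2\mathbf e_2^\top$. Strict feasibility cannot be dropped from (b), as a one-point set $C$ shows. Nor does (b) hold for all penalties, since a linear $h$ can be absorbed into $f$.
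\end{remark}

\subsubsection{Constraints and penalties on the factors}

An invariant $h$ can also be imposed through the factors. Writing $\mathrm{eig}$ for the vector of eigenvalues, let
\[
g_{\mathsf{fac}}(A,B)=f(AB^\top)+\phi\Big(\mathrm{eig}\Big(\frac{A^\top A+B^\top B}2\Big)\Big)+\frac\lambda2\fro{A^\top A-B^\top B}^2 .
\]
For example, the constraint $\norm X_*\le\rho$ becomes $\fro A^2+\fro B^2\le2\rho$.

\begin{lemma}\label{lem:fac}
For $\lambda>0$, Theorem~\ref{thm:main}(a) also holds for the SOSPs of $g_{\mathsf{fac}}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

All auxiliary lemmas are proved in Appendix~\ref{app}.

\subsubsection{Claim (a): invariance is sufficient}\label{sec:pfa}

Let $\Lambda$ and $M$ be as in \eqref{eq:model}, and put $d=\rank(X)$.

Suppose first that $\lambda=0$, $d<r$, and $h$ is twice differentiable near $X$. Here the argument of \cite{HLB} applies unchanged. One factor, say $A$, has a unit null vector $w$. The Hessian of $g$ in the direction $(uw^\top,cvw^\top)$ equals $2c\,u^\top\nabla F(X)v$ plus a term independent of $c\in\R$. Hence $\nabla F(X)=0$, and $X$ minimizes the convex function $\Lambda$.

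In all other cases, by Lemma~\ref{lem:bal}, either $(A,B)$ is balanced, or $\lambda=0$ and $d=r$. Since $\eta\,\bl(X)\le1$,
\begin{equation}\label{eq:major}
\Lambda(Y)-\Lambda(X)\ge F(Y)-F(X)-o(\fro{Y-X}^2),\qquad Y\in\V .
\end{equation}

\paragraph{Step 1: optimality on subspaces}
Each $Y\in\V$ near $X$ has factors at squared distance $O(\fro{Y-X})$ from $(A,B)$ for which the last term of \eqref{eq:g} is zero. For a balanced pair this is Lemma~\ref{lem:lift}. For $\lambda=0$ and $d=r$ it holds because the product map is a submersion at $(A,B)$ onto the manifold of rank-$r$ matrices. Thus \eqref{eq:sosp} and \eqref{eq:major} give $\Lambda(Y)\ge\Lambda(X)-o(\fro{Y-X})$ on $\V$. As $\Lambda$ is strongly convex,
\begin{equation}\label{eq:subspace}
X\text{ is the unique minimizer of $\Lambda$ on any linear subspace $L$ with }X\in L\subseteq\V.
\end{equation}

\paragraph{Step 2: common singular vectors}
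Let $\Pi$ and $\Pi'$ project onto the column and row spaces of $X$. On $L=\{Y:\Pi Y=Y\}$, replacing $M$ by $\Pi M$ changes $\Lambda$ by a constant. Take an SVD $\Pi M=\sum_{i\le d}\mu_iu_iv_i^\top$ in which the $u_i$ span the column space of $X$. By \eqref{eq:vn} and \eqref{eq:subspace},
\[
X=\sum_{i\le d}\sigma_i(X)u_iv_i^\top .
\]
The $v_i$ therefore span the row space of $X$, so $\Pi M=\Pi M\Pi'$. The transposed argument gives $M\Pi'=\Pi M\Pi'$. It follows that
\[
M=\sum_{i\le d}\mu_iu_iv_i^\top+N,\qquad N=(I-\Pi)M(I-\Pi').
\]

\paragraph{Step 3: ordering}
Suppose that $d\ge1$ and $N\ne0$, and let $(u,v)$ be a top singular pair of $N$. Let $R_\theta$ and $S_\theta$ be the plane rotations through the angle $\theta$ that turn $u_d$ toward $u$ and $v_d$ toward $v$. Along the curve $(R_\theta A,S_\theta B)$, the Gram matrices of both factors, the norm of the product, and the value of $h$ are constant. Hence
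\[
\Lambda(R_\theta XS_\theta^\top)-\Lambda(X)=\eta^{-1}\sigma_d(X)\,(\mu_d-\norm N)\sin^2\theta .
\]
By \eqref{eq:sosp} and \eqref{eq:major} this is at least $-o(\theta^2)$, so $\norm N\le\mu_d$.

In all cases, then, the $d$ terms above are the leading terms of an SVD $M=\sum_i\mu_iu_iv_i^\top$. The subspace $L=\mathrm{span}\{u_iv_i^\top:i\le r\}$ contains $X$ and lies in $\V$. For every $Y\in\V$, \eqref{eq:vn} and \eqref{eq:subspace} give $\Lambda(Y)\ge\Lambda(Y^\circ)\ge\Lambda(X)$. This proves (a).

\subsubsection{Claim (b): invariance is necessary}

Let $K=C\cap\V$. For the loss in (b), the fixed points at $\eta=1$ are the points of $K$ nearest to $M$. We may therefore assume that
\begin{equation}\label{eq:H}
\text{for every $M$, each local minimum of $\fro{\cdot-M}$ on $K$ is global,}
\end{equation}
and must prove that $K$ is orthogonally invariant. The assumption enters only through the following lemma.

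\begin{lemma}\label{lem:conn}
Under \eqref{eq:H}, the intersection of $K$ with any closed Frobenius ball is connected or empty.
\end{lemma}

We apply this lemma near matrices whose best rank-$r$ approximations form a circle. A first-order perturbation of the ball shows that membership in $K$ does not depend on the last pair of singular vectors. A second-order perturbation then deals with the other pairs.

\paragraph{Fibers and circles}
Put $k=r-1$. Let $\RR$ be the manifold of rank-$r$ matrices whose nonzero singular values are distinct. Let $\PP$ be the manifold of triples $p=(U,V,\sigma)$, where $U\in\R^{m\times k}$ and $V\in\R^{n\times k}$ have orthonormal columns $u_i$ and $v_i$, and $\sigma_1>\dots>\sigma_r>0$. Write $s=\sigma_r$ and $X_p=\sum_{i\le k}\sigma_iu_iv_i^\top$. The \emph{fiber} of $p$ is the compact manifold
\[
\FF_p=\{X_p+s\,uv^\top:\ u\perp U,\ v\perp V,\ \norm u_2=\norm v_2=1\}.
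\]
The fibers cover $\RR$. Near a given fiber, choosing the signs of the singular vectors continuously defines a smooth submersion $Y\mapsto p(Y)$ whose level sets are the nearby fibers.

Given orthonormal $u,u'\perp U$ and orthonormal $v,v'\perp V$, set
\[
u(\theta)=u\cos\theta+u'\sin\theta,\qquad v(\theta)=v\cos\theta+v'\sin\theta,\qquad Y(\theta)=X_p+s\,u(\theta)v(\theta)^\top .
\]
We call $\Gamma=\{Y(\theta):\theta\in\R/\pi\mathbb Z\}\subseteq\FF_p$ a \emph{circle}. Attach to it the matrix $M=X_p+s(uv^\top+u'v'^\top)$ and the functions
\[
q(Y)=\tfrac12\fro{Y-M}^2-\tfrac12s^2,\qquad e(Y)=(u^\top Yv-u'^\top Yv')/s .
\]
By the Eckart--Young theorem, $q\ge0$ on $\V$, with equality exactly on $\Gamma$. Also $e(Y(\theta))=\cos2\theta$. The origin of $\theta$ can be shifted by rotating $(u,u')$ and $(v,v')$ together, which leaves $M$ unchanged.

Any two points of a fiber are joined by a chain of circles. Indeed, any unit vector orthogonal to $U$ equals $u(2\tau)$ for suitable $u'$ and $\tau$. One circle leads from $(u,v)$ to $(u(\tau),v(\tau))$, and the circle $\theta\mapsto(u(\tau+\theta),v(\tau-\theta))$ continues to $(u(2\tau),v)$. The right vector is changed in the same way.

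\paragraph{Step 1: the last singular pair}
Let $\GG$ be the interior of $K\cap\RR$ relative to $\RR$. It contains $\RR\cap\intr C$, which is nonempty because $\RR$ is dense in $\V$. We claim that $\GG$ is a union of fibers.

Suppose that a circle $\Gamma$ meets $\GG$ but is not contained in $C$. The closed set $\Gamma\cap C$ contains an arc. After a shift, some component of $\Gamma\setminus C$ is therefore $\{Y(\theta):|\theta|<\theta_1\}$ with $0<\theta_1<\pi/2$. For $\epsilon>0$ the set
\[
\{Y:q(Y)\le\epsilon\,(e(Y)-\cos2\theta_1)\}
\]
is a closed ball. Because $q\ge0$ on $K$, the intersections of these balls with $K$ decrease as $\epsilon\downarrow0$, and their common part consists of the two points $Y(\pm\theta_1)$. A decreasing intersection of compact connected sets is connected, so this contradicts Lemma~\ref{lem:conn}.

Thus every circle that meets $\GG$ lies in $C$. A point of $\RR$ close to such a circle lies on a nearby circle, which still meets $\GG$. Hence the circle lies in $\GG$, and chaining circles proves the claim.

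If $r=1$, the fibers are the orthogonal orbits, and we may pass to Step 4. Assume now that $k\ge1$, and define the open set $\Omega=\{p\in\PP:\FF_p\subseteq\GG\}$.

\paragraph{Step 2: a condition on boundary normals}
Let $p_0=(U,V,\sigma)\in\partial\Omega$. Suppose that, in a chart centered at $p_0$, some open ball contained in $\Omega$ has $p_0$ on its boundary. Let $\omega\ne0$ be the outward normal of that ball at $p_0$, viewed as a linear functional. Convexity of $C$ supplies a barrier on the other side of the boundary.

\begin{lemma}\label{lem:sandwich}
There is a constant $c$ such that, for $p$ near $p_0$ in this chart,
\[
\omega(p)<-c|p|^2\ \Longrightarrow\ \FF_p\subseteq C,\qquad\qquad
\FF_p\cap C\ne\emptyset\ \Longrightarrow\ \omega(p)\le c|p|^2 .
\]
\end{lemma}

For a tangent vector $(\dot U,\dot V,\dot\sigma)$ at $p_0$, let $x_i$ and $y_i$ be the columns of $(I-UU^\top)\dot U$ and $(I-VV^\top)\dot V$. We can write
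\begin{equation}\label{eq:omega}
\omega(\dot U,\dot V,\dot\sigma)=\omega_0(U^\top\dot U,V^\top\dot V,\dot\sigma)+\sum_{i\le k}(a_i^\top x_i+b_i^\top y_i),
\end{equation}
with $\omega_0$ linear, $a_i\perp U$ and $b_i\perp V$. Our aim is to show that all $a_i$ and $b_i$ vanish. Define
\begin{equation}\label{eq:Phi}
\Phi(u,v)=\sum_{i\le k}\frac{s}{2\sigma_i}\left[\frac{(a_i^\top u+b_i^\top v)^2}{(\sigma_i-s)^2}-\frac{(a_i^\top u-b_i^\top v)^2}{(\sigma_i+s)^2}\right].
\end{equation}
Fix a circle $\Gamma\subseteq\FF_{p_0}$. At $Y(\theta)$, let $Q_\theta$ be the Hessian of $q|_\RR$, let $dp$ be the differential of $p(\cdot)$, and let $T_\theta$ be the space of tangent vectors to $\RR$ that are orthogonal to $\Gamma$.

\begin{lemma}\label{lem:hess}
The form $Q_\theta$ is positive definite on $T_\theta$, and
\[
\min\big\{\tfrac12Q_\theta(\xi):\xi\in T_\theta,\ \omega(dp\,\xi)\le-1\big\}=\frac1{2D(\theta)},
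\]
where $D(\theta)>0$ and $D(\theta)-\Phi(u(\theta),v(\theta))$ does not depend on $\theta$.
\end{lemma}

We claim that $D$ is constant. Suppose not. Since $\Phi(u(\theta),v(\theta))$ is a quadratic form in $(\cos\theta,\sin\theta)$, after a shift we have $D(\theta)=D_0+D_1\cos2\theta$ with $D_0>|D_1|>0$. The function $\psi(y)=1/(2D_0+2D_1y)$ is strictly convex on $[-1,1]$. Lowering its chord slightly gives an affine function $\ell$ with
\begin{equation}\label{eq:chord}
\ell(0)>\psi(0),\qquad\ell(1)<\psi(1),\qquad\ell(-1)<\psi(-1).
\end{equation}

We now push the circle slightly out of $C$. Choose $z$ in the chart with $\omega(z)=1$. Rotating singular vectors and shifting singular values gives a smooth family of diffeomorphisms $H_t$, defined near $\Gamma$ in $\RR$, such that $H_0$ is the identity and $H_t(\Gamma)$ is a circle in $\FF_{tz}$. Let $q_t$ be the function $q$ attached to that circle. For small $t>0$, consider
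\[
\BB_t=\{Y:q_t(Y)\le t^2\ell(e(Y))\},
\]
which is a closed ball.

Take a tubular parametrization $\Psi_0(\theta,\xi)=Y(\theta)+\xi+O(|\xi|^2)$ of $\RR$ near $\Gamma$, where $\xi\in T_\theta$ is small, and set $\Psi_t=H_t\circ\Psi_0$. The function $q_t|_\RR$ and its differential vanish on $H_t(\Gamma)$. Taylor expansion at $Y=\Psi_t(\theta,\xi)$ therefore gives, uniformly in $\theta$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
q_t(Y)&=\tfrac12Q_\theta(\xi)+O\big((t+|\xi|)|\xi|^2\big),\\
p(Y)&=tz+dp\,\xi+O(t^2+|\xi|^2),\\
e(Y)&=\cos2\theta+O(t+|\xi|).
\end{aligned}
\end{equation}
The sets $K\cap\BB_t$ are uniformly bounded. Their limit points as $t\downarrow0$ lie in $\V$ and satisfy $q\le0$, so they lie on $\Gamma$. For small $t$, the set $K\cap\BB_t$ is thus inside an arbitrarily thin tube. Positive definiteness and the first line of \eqref{eq:taylor} then give $|\xi|=O(t)$ on this set.

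For each of $\theta=\pm\pi/4$, Lemma~\ref{lem:hess} and \eqref{eq:chord} provide $\bar\xi\in T_\theta$ with $\omega(dp\,\bar\xi)<-1$ and $\frac12Q_\theta(\bar\xi)<\ell(0)$. By \eqref{eq:taylor} and the first implication of Lemma~\ref{lem:sandwich}, $\Psi_t(\theta,t\bar\xi)\in K\cap\BB_t$ for small $t$.

The angles $0$ and $\pi/2$ separate $\pi/4$ from $-\pi/4$ in $\R/\pi\mathbb Z$. By Lemma~\ref{lem:conn}, $K\cap\BB_t$ must also contain a point $\Psi_t(\theta_t,\xi_t)$ with $\theta_t\in\{0,\pi/2\}$. Along some sequence $t\downarrow0$, the angle $\theta_t=\theta$ is fixed and $\xi_t/t$ converges to some $\tilde\xi\in T_\theta$. The second implication of Lemma~\ref{lem:sandwich}, together with \eqref{eq:taylor} and \eqref{eq:chord}, yields
\[
\omega(dp\,\tilde\xi)\le-1,\qquad\tfrac12Q_\theta(\tilde\xi)\le\ell(\cos2\theta)<\frac1{2D(\theta)}.
\]
This contradicts Lemma~\ref{lem:hess}, and so $D$ is constant.

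\paragraph{Step 3: the remaining singular pairs}
By Step 2, $\Phi$ is constant on every circle of $\FF_{p_0}$. By chaining, it is constant over all unit vectors $u\perp U$, $v\perp V$. Since $m-k>k$ and $n-k>k$, there are such vectors $u_0,v_0$ with $a_i^\top u_0=b_i^\top v_0=0$ for all $i\le k$. The constant is therefore zero. For every unit $u\perp U$,
\[
0=\Phi(u,v_0)=\sum_{i\le k}\frac{2s^2}{(\sigma_i^2-s^2)^2}\,(a_i^\top u)^2 .
\]
Hence every $a_i$ is zero. Considering $\Phi(u_0,v)$ shows that every $b_i$ is zero.

We now use Bony's invariance theorem \cite[Th\'eor\`eme 2.1]{Bony}. It concerns a relatively closed subset $S$ of an open set in Euclidean space, and a Lipschitz vector field. Suppose that, whenever an open ball disjoint from $S$ has a point of $S$ on its boundary, the field is tangent to the ball at that point. Then every integral curve that meets $S$ stays in $S$.

Apply this in charts to $S=\PP\setminus\Omega$ and the field
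\[
\dot U=(I-UU^\top)E,\qquad\dot V=0,\qquad\dot\sigma=0,
\]
where $E\in\R^{m\times k}$ is fixed. The tangency hypothesis holds by \eqref{eq:omega}, because $U^\top\dot U=0$ and all $a_i$ vanish. The flow thus preserves $S$ in both time directions, and so it preserves $\Omega$.

Take $E=w\mathbf e_i^\top$, with $w$ a unit vector orthogonal to the initial $U$. The flow then fixes the other columns and turns $u_i$ toward $w$ through any angle less than $\pi/2$. By repeating this, we can replace $u_i$ with any unit vector orthogonal to the other columns.

These moves connect any two frames $U$ and $\tilde U$. For $i=1,\dots,k$ in turn, replace the $i$th column of both frames by one unit vector orthogonal to all their other columns, which exists because $2k-2<m$. The same argument applies to $V$. Membership in $\Omega$ therefore depends only on $\sigma$, and $\GG$ is orthogonally invariant.

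\paragraph{Step 4: passing to the closure}
Choose $X_0\in\RR\cap\intr C$. Invariance of $\GG$ gives $-X_0\in C$, and so $0\in\intr C$. For $X\in K$ and $0<\epsilon<1$, the matrix $(1-\epsilon)X$ lies in $\V\cap\intr C$, and is thus a limit of points of $\GG$. Hence $K$ is the closure of $\GG$ and is orthogonally invariant. This proves (b).

\subsection{Comparison to related work}

Work on this correspondence since \cite{HLB} has taken two main forms.
\begin{itemize}
\item \emph{Other parametrizations and constraints.} Levin, Kileel and Boumal \cite{LKB} study when SOSPs of a smooth parametrization map to first-order stationary points, and when local minima map to local minima. Lemma~\ref{lem:lift} is a quantitative form of the openness property behind the latter question. Yang, Gao and Yuan \cite{YGY} show that SOSPs of their parametrization are first-order stationary under smooth equality constraints invariant under right multiplication by orthogonal matrices. First-order stationarity does not imply the fixed point property at a prescribed step size.
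\item \emph{The nuclear norm penalty.} For weight decay on the factors, the spectral bounds that amount to the fixed point property are known; see Kim, Kim and Ryu \cite{KKR} and Ouyang, Pong and Yue \cite[Theorem 3.7]{OPY}. McRae and Zhang \cite{MZ} give sharp recovery guarantees for the same model. We do not claim this case of part (a) as new.
\end{itemize}
Part (a) covers all convex invariant $h$, including nonseparable and extended-valued ones, with no loss in step size. We know of no earlier necessity result like part (b).

Several ingredients are borrowed. The rotation in Step 3 of part (a) is the curve used in \cite[Lemma 1]{HLB}, and the smooth case of Lemma~\ref{lem:bal} is due to \cite{ZLTW}. The conclusion of Lemma~\ref{lem:conn} is one half of Banchoff's spherical two-piece property \cite{Ban}. That lemma, and the passage to a set of nearest points in Step 1 of part (b), adapt standard arguments on tight and taut sets \cite{CR}. The main new ingredient is the second-order obstruction in Steps 2 and 3 of part (b).

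\section{Optimality guarantees}\label{sec:conv}

In this section $f$ satisfies restricted strong convexity and smoothness: for some $0<\alpha\le\beta$ and all $X,Y\in\V$,
\begin{equation}\label{eq:rsc}
\frac\alpha2\fro{Y-X}^2\le f(Y)-f(X)-\inner{\nabla f(X)}{Y-X}\le\frac\beta2\fro{Y-X}^2 .
\end{equation}
We write $\kappa=\beta/\alpha$.

\subsection{Existing results}

Let $h=0$. Under \eqref{eq:rsc}, it is shown in \cite{HLB} that SOSPs recover a low-rank unconstrained minimizer when $\kappa<2$. Building on \cite{LB}, the same paper shows that SOSPs are at least as good as every matrix of rank below $r/\kappa^2$.

Suppose instead that curvature is controlled in all directions of rank up to $r+r_\star$, where $r_\star$ is the rank of the solution. The sharp condition for recovery is then $\kappa<1+2\sqrt{r/r_\star}$, both for $h=0$ and for the nuclear norm penalty \cite{MZ,OPY,TZ}. The next theorem does not improve that threshold for those two choices of $h$. Its purpose is to cover every invariant $h$.

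\subsection{Results for restricted and global optimality}

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:rsc}, let $h$ be invariant, and let $X=AB^\top$ be as in Theorem~\ref{thm:main}(a) or Lemma~\ref{lem:fac}. For $1\le r'\le r$ and every $Y$ of rank at most $r'$,
\begin{equation}\label{eq:growth}
F(Y)\ge F(X)+\tfrac12\big(\alpha-\beta\sqrt{r'/r}\big)\fro{Y-X}^2 .
\end{equation}
In particular:
\begin{itemize}
\item If $r'\le r/\kappa^2$, then $F(X)\le F(Y)$ for all such $Y$.
\item If $\rank(X_\star)\le r'$, $-\nabla f(X_\star)\in\partial h(X_\star)$ and $\kappa<2\sqrt{r/r'}$, then $X=X_\star$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\bl(X)\le\beta$, Section~\ref{sec:pfa} applies with $\eta=1/\beta$. It gives SVDs $M=\sum_i\mu_iu_iv_i^\top$ and $X=\sum_{i\le r}x_iu_iv_i^\top$, where $x$ minimizes $\frac\beta2\norm{x-\mu}_2^2+\phi(x)$ and $\mu=(\mu_1,\dots,\mu_r)$. Thus $z=\beta(\mu-x)\in\partial\phi(x)$.

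By Moreau's decomposition, $z/\beta$ is the proximal point of $\mu$ for the conjugate of $\phi/\beta$. This conjugate is unchanged by signed permutations. Uniqueness of the proximal point and the rearrangement inequality therefore give $z_1\ge\dots\ge z_r\ge0$.

Write $-\nabla f(X)=\beta(M-X)=Z+W$, where $W=\sum_{j>r}(\beta\mu_j-z_r)_+u_jv_j^\top$. Then $\inner WX=0$ and $\norm W\le\beta\mu_r-z_r=\beta x_r$. The leading $r$ singular values of $Z$ are $z_1,\dots,z_r$, so von Neumann's inequality gives
\[
h(Y)-h(X)\ge\sum_{i\le r}z_i(\sigma_i(Y)-x_i)\ge\inner Z{Y-X}.
\]
Adding the lower bound in \eqref{eq:rsc}, we get $F(Y)-F(X)\ge\frac\alpha2\fro{Y-X}^2-\inner WY$.

It remains to bound $\inner WY$. The bound is the relative concavity inequality of \cite{LB}, and we include a short proof in the manner of \cite[Lemma 3.2]{TZ}. Pad all matrices with zeros so that both dimensions are at least $r+r'$. Let $Y_\perp$ be the compression of $Y$ to the orthogonal complements of $u_1,\dots,u_r$ and $v_1,\dots,v_r$. In that block, choose a partial isometry $J$ of rank $r'$ with $\inner JY=\norm{Y_\perp}_*$. Then $\inner WY\le\beta x_r\inner JY$.

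Put $c=x_r\sqrt{r/r'}$. The matrix $X+cJ$ has $r+r'$ singular values that are at least $x_r$. By Eckart--Young, $\fro{Y-X-cJ}^2\ge rx_r^2=\fro{cJ}^2$, that is, $2c\inner JY\le\fro{Y-X}^2$. Hence $\inner WY\le\frac\beta2\sqrt{r'/r}\,\fro{Y-X}^2$, which proves \eqref{eq:growth} and the first consequence.

For the second, \eqref{eq:rsc} and the subgradient inequality give $F(X)\ge F(X_\star)+\frac\alpha2\fro{X-X_\star}^2$. Adding this to \eqref{eq:growth} with $Y=X_\star$ forces $X=X_\star$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Norm-constrained matrix sensing}

Let $f(X)=\frac12\norm{\mathcal A(X)-y}_2^2$ for a linear map $\mathcal A$ satisfying $\alpha\fro E^2\le\norm{\mathcal A(E)}_2^2\le\beta\fro E^2$ whenever $\rank(E)\le2r$. Then \eqref{eq:rsc} holds. Theorems~\ref{thm:main}(a) and~\ref{thm:opt} apply to any intersection of nuclear, spectral, Schatten-$p$ ($p\ge1$) and Ky Fan norm balls centered at zero, and to any nonnegative combination of these norms used as a penalty. For instance, if $\lambda>0$ and $r\ge\kappa^2r'$, every SOSP does at least as well as the best feasible matrix of rank $r'$, whatever the noise in $y$.

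\subsection{Incoherence, entrywise and nonnegativity constraints}

Matrix completion and robust PCA often bound the entries or the row norms of $X$. Other models require $X_{ij}\ge0$, or bound $\sum_{ij}|X_{ij}|$. With positive bounds, each of these sets is closed, convex and strictly feasible. Each also contains a rank-one matrix while omitting some rotation of it. By Theorem~\ref{thm:main}(b), the equivalence fails for all of them whenever $2r\le\min\{m,n\}$. A bound on the row norms is preserved by right multiplication by orthogonal matrices, so one-sided invariance is not enough.

\section{Discussion}

The equivalence of \cite{HLB} extends, with unchanged step sizes, to every invariant convex constraint or penalty. When $2r\le\min\{m,n\}$, it extends to no other strictly feasible convex constraint.

We have not proved the converse for $\min\{m,n\}/2<r<\min\{m,n\}$. Steps 1 and 2 of its proof remain valid in that range, but Step 3 uses the dimension bound. It is also open which constraints allow the equivalence once the step size is reduced by a constant factor, and which non-invariant penalties allow it at the full step size.

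\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Let $\Delta=A^\top A-B^\top B$, and follow the flow $\dot A=-A\Delta$, $\dot B=B\Delta$ from the SOSP. Along this flow $AB^\top$ is constant, and
\begin{equation}\label{eq:flow}
\frac{d}{dt}\fro\Delta^2=-4\big(\fro{A\Delta}^2+\fro{B\Delta}^2\big),\qquad
\frac d{dt}(A^\top A+B^\top B)=-2\Delta^2 .
\end{equation}
By \eqref{eq:sosp}, $g$ cannot decrease to first order. Hence $A\Delta=0$ and $B\Delta=0$ at the SOSP. It follows that $\Delta^2=0$, and so the symmetric matrix $\Delta$ is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Put $X=AB^\top$, $W=\binom AB$ and $\widetilde W=\binom A{-B}$. Then
\[
W^\top\widetilde W=0,\qquad WW^\top-\widetilde W\widetilde W^\top=2\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
\]
So $P=WW^\top$ is the projection of the last matrix onto the positive semidefinite cone. Define $W'$ and $P'$ in the same way from any balanced factorization of $Y$. Projection is nonexpansive, so $\fro{P-P'}\le2\sqrt2\,\fro{X-Y}$. Since $\rank(P-P')\le2r$, we get $\norm{P-P'}_*\le4\sqrt r\,\fro{X-Y}$.

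Next, $\norm{W^\top W'}_*=\norm{P^{1/2}P'^{1/2}}_*\ge\tr(P^{1/2}P'^{1/2})$. Minimizing over orthogonal $R\in\R^{r\times r}$ gives
\[
\min_R\fro{W'R-W}^2=\tr P+\tr P'-2\norm{W^\top W'}_*\le\fro{P^{1/2}-P'^{1/2}}^2\le\norm{P-P'}_* .
\]
The last step is the Powers--St\o rmer inequality \cite[Lemma 4.1]{PS}, which holds for all positive semidefinite $P,P'$. The blocks of the minimizing $W'R$ are the required factors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fac}]
The function $\phi$ is convex and even in each coordinate, so it is coordinatewise nondecreasing on $[0,\infty)^r$. By \eqref{eq:flow}, the ordered eigenvalues of $A^\top A+B^\top B$ do not increase along the flow. The proof of Lemma~\ref{lem:bal} therefore shows that each SOSP of $g_{\mathsf{fac}}$ is balanced.

For a balanced pair, the eigenvalues of $A^\top A=B^\top B$ are the first $r$ singular values of $AB^\top$, so $g_{\mathsf{fac}}=g$ at such pairs. Starting from a balanced pair, Steps 1--3 of Section~\ref{sec:pfa} use \eqref{eq:sosp} only at balanced pairs. They therefore apply to $g_{\mathsf{fac}}$.
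\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conn}]
Suppose that a closed ball with center $M$ meets $K$ in a disjoint union $K_1\cup K_2$ of nonempty compact sets. We may assume that $K_1$ contains a point $X_1$ of $K$ nearest to $M$. Choose a bounded open set $\mathcal N\supseteq K_2$ whose closure misses $K_1$. The compact set $K\cap\partial\mathcal N$ is disjoint from the ball.

Let $M'=M+\epsilon(X_1-M)$. For small $\epsilon>0$, the minimum distance from $M'$ to $K\cap\overline{\mathcal N}$ is attained inside $\mathcal N$, at a local minimum of the distance on $K$. But $X_1\notin\mathcal N$ is the unique point of $K$ nearest to $M'$. This contradicts \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
The first implication holds because the touching ball lies in $\Omega$. For the second, note that $\FF_{p_0}\subseteq C$, since $C$ is closed.

Let $Y\in\FF_{p_0}$. We claim that no nonzero outward normal $Z$ of $C$ at $Y$ is orthogonal to the tangent space $T_Y\RR$. Such a $Z$ would have row and column spaces orthogonal to those of $Y$. Replacing the last singular pair of $Y$ by a top singular pair of $Z$ would give $Y'\in\FF_{p_0}\subseteq C$ with $\inner Z{Y'-Y}=s\norm Z>0$, which is impossible.

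By the separation theorem, the claim implies that $Y+T_Y\RR$ meets $\intr C$. This is an open condition, so it holds for all $Y$ in a neighborhood of $\FF_{p_0}$ in $\RR$. Suppose that such a $Y$ lies in $C$, and choose $\xi\in T_Y\RR$ with $Y+\xi\in\intr C$. By convexity, $C$ contains a ball of radius proportional to $t$ around $Y+t\xi$, for $0<t\le1$. A curve $Y+t\xi+O(t^2)$ in $\RR$ therefore lies in $\GG$ for small $t>0$. Since $\GG$ is a union of fibers, letting $t\downarrow0$ shows that the whole fiber through $Y$ lies in $C$. Thus, for $p$ near $p_0$, a fiber $\FF_p$ that meets $C$ is contained in $C$.

Now fix $X\in\FF_{p_0}$. As $p_0\notin\Omega$, we have $X\notin\GG$, so $C$ has a nonzero outward normal $Z$ at $X$. Choose $X(p)\in\FF_p$ smoothly with $X(p_0)=X$, and put $\chi(p)=\inner Z{X(p)-X}$. For $p$ near $p_0$, we have $\chi(p)\le0$ whenever $\FF_p$ meets $C$.

The matrix $Z$ is orthogonal to $T_X\FF_{p_0}$, because $X$ maximizes $\inner Z\cdot$ on that fiber. It is not orthogonal to $T_X\RR$, which is the sum of $T_X\FF_{p_0}$ and the range of $dX(p_0)$. Hence $d\chi(p_0)\ne0$. Since $\chi\le0$ on the touching ball near $p_0$, the differential $d\chi(p_0)$ is a positive multiple of $\omega$. Taylor expansion of $\chi$ gives the second implication.
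\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Extend $U$ to an orthonormal basis by $u_r=u(\theta)$, $u_{r+1}=u(\theta+\pi/2)$, and further vectors that do not depend on $\theta$. Extend $V$ likewise. In these bases $Y(\theta)$ is diagonal, and $M-Y(\theta)=s\,u_{r+1}v_{r+1}^\top$. A tangent vector $\xi$ is a matrix with $\xi_{jl}=0$ whenever $j,l>r$.

Split a nearby rank-$r$ matrix into blocks after row and column $r$. Its lower right block is $Y_{21}Y_{11}^{-1}Y_{12}$. Expanding this expression to second order gives
\begin{equation}\label{eq:Q}
Q_\theta(\xi)=\fro\xi^2-2s\sum_{i\le r}\frac{\xi_{r+1,i}\,\xi_{i,r+1}}{\sigma_i}.
\end{equation}

Write $dp\,\xi=(\dot U,\dot V,\dot\sigma)$, and put $x_{ji}=u_j^\top x_i$ and $y_{ji}=v_j^\top y_i$. Differentiating the SVD gives, for $i\le k$ and $j>r$,
\[
\xi_{ri}=\sigma_ix_{ri}-sy_{ri},\qquad\xi_{ir}=\sigma_iy_{ri}-sx_{ri},\qquad\xi_{ji}=\sigma_ix_{ji},\qquad\xi_{ij}=\sigma_iy_{ji}.
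\]
Also $\xi_{rr}=\dot\sigma_r$, and the upper left $k\times k$ block of $\xi$ is $\dot\Sigma+U^\top\dot U\Sigma-\Sigma V^\top\dot V$, where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. The matrices $U^\top\dot U$ and $V^\top\dot V$ are skew-symmetric, and the $\sigma_i$ are positive and distinct. The entries listed so far are therefore in linear bijection with $dp\,\xi$.

The remaining entries, $\xi_{jr}$ and $\xi_{rj}$ for $j>r$, do not affect $dp\,\xi$. Their contribution to \eqref{eq:Q} is
\[
(\xi_{r+1,r}-\xi_{r,r+1})^2+\sum_{j>r+1}(\xi_{jr}^2+\xi_{rj}^2).
\]
This vanishes only in the direction tangent to $\Gamma$, and these entries can be set to zero in the minimization.

Put $z_{ji}^\pm=(x_{ji}\pm y_{ji})/\sqrt2$. The rest of \eqref{eq:Q} is the sum of
\[
\sum_{i\le k}\sum_\pm\Big[(\sigma_i\mp s)^2(z^\pm_{ri})^2+\sigma_i(\sigma_i\mp s)(z^\pm_{r+1,i})^2\Big]
\]
and a positive definite form, independent of $\theta$, in the variables $U^\top\dot U$, $V^\top\dot V$, $\dot\sigma$ and $(x_{ji},y_{ji})_{j>r+1}$. As $\sigma_i>s$ for $i\le k$, this sum is a positive definite form in $dp\,\xi$. Hence $Q_\theta$ is positive definite on $T_\theta$, and the minimum in the lemma is $1/(2D(\theta))$, where $D(\theta)>0$ is the squared dual norm of $\omega$ for that form.

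With $w_i^\pm(\theta)=(a_i^\top u(\theta)\pm b_i^\top v(\theta))/\sqrt2$, equation \eqref{eq:omega} gives
\[
D(\theta)=\text{const}+\sum_{i\le k}\sum_\pm\left[\frac{w_i^\pm(\theta)^2}{(\sigma_i\mp s)^2}+\frac{w_i^\pm(\theta+\pi/2)^2}{\sigma_i(\sigma_i\mp s)}\right].
\]
Finally, $w_i^\pm(\theta)^2+w_i^\pm(\theta+\pi/2)^2$ does not depend on $\theta$, and
\[
\frac1{(\sigma_i\mp s)^2}-\frac1{\sigma_i(\sigma_i\mp s)}=\frac{\pm s}{\sigma_i(\sigma_i\mp s)^2}.
\]
Comparison with \eqref{eq:Phi} shows that $D(\theta)-\Phi(u(\theta),v(\theta))$ is constant.
\end{proof}

\end{document}
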